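# A SHORT PENALIZATION PROOF OF THE EULER–LAGRANGE INCLUSION OF CELLINA AND MAZZOLA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $u$ be a locally bounded minimizer, with finite energy, of

$$\int_\Omega [f(\|\nabla v(x)\|)+g(x,v(x))]\,dx ,$$

where $f$ is even, convex and subject to an exponential-type growth condition, and $g$ is $C^1$ in $v$ with locally integrable bounds on $g_v$. Cellina and Mazzola showed that some integrable selection from the subdifferential of $f(\|\cdot\|)$ along $\nabla u$ has divergence $g_v(\cdot,u)$. We give a short proof of their theorem, in which the selection is obtained by adding one quadratic term to the first variation. The only fact from functional analysis that we use is the completeness of $L^2$.

**Key words.** Euler–Lagrange inclusion, Pontryagin Maximum Principle, quadratic penalty

**AMS subject classification.** 49K10

## 1. Introduction.

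We are concerned with the Euler–Lagrange equation for the problem

$$\text{minimize}\quad \int_\Omega [F(\nabla v(x))+g(x,v(x))]\,dx\qquad\text{on } v_0+W^{1,1}_0(\Omega), \tag{P}$$

where $F(\xi)=f(\|\xi\|)$ is convex and may fail to be differentiable. Following a conjecture of Cellina [4], one expects that to a solution $u$ there corresponds a field $p\in L^1(\Omega,\mathbb R^N)$ with

$$p(x)\in\partial F(\nabla u(x))\ \text{ a.e.},\qquad \operatorname{div}p=g_v(\cdot,u)\ \text{ in the sense of distributions.} \tag{1.1}$$

The inclusion says that $\nabla u(x)$ maximizes $\xi\mapsto\langle p(x),\xi\rangle-F(\xi)$, so (1.1) is a form of the Pontryagin Maximum Principle.

Cellina and Mazzola [5] established (1.1) under the hypotheses of Theorem 2.1 below. They split $\Omega$ according to the corners of $f$, compute the first variation on each piece, and recover $p$ through the Hahn–Banach and Riesz theorems. Earlier, Clarke [6] had treated locally Lipschitz integrands by means of a minimax theorem. Results for more general nondifferentiable Lagrangians are due to Bonfanti and Cellina [1] and to Bousquet [3]. One can also reach (1.1) through the chain rule for convex subdifferentials and the duality theory of integral functionals [7, 11]. Written out, that route again extends a linear functional and then represents it by an integral.

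Our aim is to prove the theorem of [5] without decomposing $\Omega$ and without any extension, representation, minimax, compactness or measurable selection theorem. In the first variation we replace the gradient $\nabla\eta$ by $\nabla\eta-r$, where $r$ is an arbitrary field, and we charge a quadratic price for $r$. Along a minimizing sequence, the fields $r$ converge by the parallelogram law. Their limit, multiplied by a weight, is $p$. Since the first variation is positively homogeneous, there is no penalty parameter to send to infinity.

The ingredients are classical. Multipliers are obtained from quadratic penalties by McShane [8], and subgradients from quadratic perturbations by Moreau [9]; see also [2] for variational proofs of the basic theorems of convex analysis. The parallelogram argument is that of the projection theorem in Hilbert space, and the estimates in step a) below are essentially those of [5]. What we contribute is their combination into a direct construction of $p$.

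## 2. Necessary conditions.

We write $\partial f^+$ for the right derivative of $f$, $B[\xi,\rho]$ for the closed ball of center $\xi$ and radius $\rho$, and $F(\xi)=f(\|\xi\|)$. As usual, a solution $u$ to (P) has finite energy: both $F(\nabla u)$ and $g(\cdot,u)$ are integrable.

We need one elementary fact on a convex function $F:\mathbb R^N\to\mathbb R$ [10, Theorem 23.1]. As $\varepsilon\downarrow0$, the quotient $[F(\zeta+\varepsilon\xi)-F(\zeta)]/\varepsilon$ decreases to a limit, and this limit is sublinear (subadditive and positively homogeneous) in $\xi$.

The growth condition is the one in [5].

**Assumption A.** For some constants $K$ and $t_0$, the inequality $\partial f^+(t)\le Kf(t)$ holds on $[t_0,\infty)$.

**THEOREM 2.1** (Cellina and Mazzola [5]). *Suppose that $\Omega\subset\mathbb R^N$ is open and bounded, and that $f:\mathbb R\to\mathbb R$ is even, convex and satisfies Assumption A. Suppose that $g$ is differentiable in $v$, that $g$ and $g_v$ are Carathéodory functions, and that to each $U$ there corresponds $\xi_U\in L^1_{loc}(\Omega)$ with $|g_v(x,v)|\le\xi_U(x)$ for $|v|\le U$. If $u$ is a locally bounded solution to (P), then (1.1) holds for some $p\in L^1(\Omega,\mathbb R^N)$.*

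*Proof.* a) *The first variation.* Set

$$h(x)=g_v(x,u(x)),\qquad w(x)=1+\partial f^+(\|\nabla u(x)\|+1).$$

Then $h\in L^1_{loc}(\Omega)$, $w\ge1$, and $w(x)$ is a Lipschitz constant for $F$ on $B[\nabla u(x),1]$. We may take $t_0\ge0$. By Assumption A, $e^{-Kt}f(t)$ is nonincreasing for $t\ge t_0$, so that, for these $t$,

$$\partial f^+(t+1)\le f(t+2)-f(t+1)\le e^{2K}f(t)-f(0).$$

Since $\partial f^+(t+1)$ is bounded on $[0,t_0]$ and $F(\nabla u)$ is integrable, $w\in L^1(\Omega)$.

The directional derivative

$$D(x,\xi)=\lim_{\varepsilon\downarrow0}\frac{F(\nabla u(x)+\varepsilon\xi)-F(\nabla u(x))}{\varepsilon}$$

is measurable in $x$ and sublinear in $\xi$, and it satisfies

$$|D(x,\xi)|\le w(x)\|\xi\|,\qquad D(x,\xi)\le F(\nabla u(x)+\xi)-F(\nabla u(x)). \tag{2.1}$$

Let $\eta\in C^1_c(\Omega)$ and compare $u$ with $u+\varepsilon\eta$. For small $\varepsilon>0$, the difference quotient of the integrand in (P) is dominated by $w\|\nabla\eta\|+\xi_U|\eta|$, where $U$ bounds $|u|+|\eta|$ on $\operatorname{supp}\eta$. Hence minimality and dominated convergence give

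$$\int_\Omega[D(x,\nabla\eta)+h\eta]\,dx\ge0. \tag{2.2}$$

b) *The construction of $p$.* Let $H=L^2(\Omega,w\,dx;\mathbb R^N)$, with scalar product $(\cdot,\cdot)_H$ and norm $\|\cdot\|_H$. Since $w$ is integrable, $H$ contains the bounded measurable fields, and $wr\in L^1$ for every $r\in H$. On $C^1_c(\Omega)\times H$ define

$$S(\eta,r)=\int_\Omega[D(x,\nabla\eta-r)+h\eta]\,dx,\qquad Q(\eta,r)=S(\eta,r)+\tfrac12\|r\|_H^2 .$$

The functional $S$ is finite and sublinear. From $D(x,\nabla\eta-r)\ge D(x,\nabla\eta)-w\|r\|$ and (2.2),

$$Q(\eta,r)\ge\int_\Omega w\left(\tfrac12\|r\|^2-\|r\|\right)dx\ge-\tfrac12\int_\Omega w\,dx .$$

Thus $m=\inf Q$ is finite. Choose $(\eta_j,r_j)$ with $Q_j:=Q(\eta_j,r_j)\to m$. The convexity of $S$ and the parallelogram law yield

$$m\le Q\left(\frac{\eta_j+\eta_k}2,\frac{r_j+r_k}2\right)\le\frac{Q_j+Q_k}2-\frac18\|r_j-r_k\|_H^2 .$$

So $(r_j)$ is a Cauchy sequence in $H$. Call $\bar r$ its limit, and set $p=w\bar r\in L^1(\Omega,\mathbb R^N)$.

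c) *The verification of (1.1).* For any $(\eta,r)$ and $t>0$, the sublinearity of $S$ gives

$$m\le Q(\eta_j+t\eta,\,r_j+tr)\le Q_j+t\,[S(\eta,r)+(r_j,r)_H]+\tfrac{t^2}2\|r\|_H^2 .$$

Let $j\to\infty$, cancel $m$, divide by $t$ and let $t\downarrow0$. We obtain

$$\int_\Omega[D(x,\nabla\eta-r)+h\eta+\langle p,r\rangle]\,dx\ge0\qquad\text{for all }\eta\in C^1_c(\Omega),\ r\in H. \tag{2.3}$$

The choice $r=\nabla\eta$ gives $\int_\Omega[\langle p,\nabla\eta\rangle+h\eta]\,dx\ge0$. This also holds for $-\eta$, hence $\operatorname{div}p=h$.

The choice $\eta=0$, $r=-\xi\chi_E$, with $\xi\in\mathbb R^N$ and $E\subset\Omega$ measurable, gives $\int_E[D(x,\xi)-\langle p,\xi\rangle]\,dx\ge0$. Since $E$ is arbitrary, by (2.1) we have, for a.e. $x$,

$$\langle p(x),\xi\rangle\le F(\nabla u(x)+\xi)-F(\nabla u(x)).$$

Outside a single null set this holds for all $\xi\in\mathbb Q^N$, and then for all $\xi\in\mathbb R^N$ by continuity. That is, $p(x)\in\partial F(\nabla u(x))$ a.e. $\square$

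The proof is complete. We close with two by-products and an example.

**REMARK 1.** The radial form of $F$ and Assumption A served only to produce $w$. With the other hypotheses unchanged, the proof applies to any convex $F:\mathbb R^N\to\mathbb R$ for which some integrable $w\ge1$ bounds the Lipschitz constant of $F$ on $B[\nabla u(x),1]$.

**REMARK 2.** Among the fields $q$ satisfying (1.1), the field $p$ constructed above is the unique minimizer of $\int_\Omega\|q\|^2/w\,dx$.

Indeed, $S(\eta_j,r_j)$ tends to $s=m-\frac12\|\bar r\|_H^2$. From $Q(t\eta_j,tr_j)\ge m$ we see that $ts+\frac{t^2}2\|\bar r\|_H^2$ attains its minimum over $t>0$ at $t=1$. Hence $s=-\|\bar r\|_H^2$. If $q$ satisfies (1.1), then $\langle q,\xi\rangle\le D(x,\xi)$ for all $\xi$, so $\|q\|\le w$ and $S(\eta_j,r_j)\ge-(q/w,r_j)_H$. In the limit, $(q/w,\bar r)_H\ge\|\bar r\|_H^2$, and therefore

$$\|q/w\|_H^2\ge\|\bar r\|_H^2+\|q/w-\bar r\|_H^2 .$$

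**EXAMPLE 1.** Consider the example of [5], in which $N=2$, $g(x,v)=v$,

$$f(t)=\begin{cases}\sqrt2\,|t|&\text{for }|t|\le\sqrt2,\\ 1+\frac12t^2&\text{for }|t|\ge\sqrt2,\end{cases}\qquad u(x)=\max\left\{\tfrac14\|x\|^2-2,\ 0\right\},$$

and let $\Omega$ contain the disc $B=B[0,2\sqrt2]$. It is observed in [5] that the field $x/2$ satisfies (1.1). So do many others, since one can add any small smooth divergence-free field supported in the interior of $B$. Our construction selects $x/2$.

To see this, let $q$ satisfy (1.1). Then $z=q-x/2$ is divergence-free and vanishes outside $B$. Testing with a function equal to $\|x\|^2/4$ near $B$ gives $\int_B\langle z,x/2\rangle\,dx=0$. As $w$ is constant a.e. on $B$,

$$\int_\Omega\frac{\|q\|^2}{w}\,dx=\int_\Omega\frac{\|x/2\|^2}{w}\,dx+\int_\Omega\frac{\|z\|^2}{w}\,dx ,$$

and Remark 2 shows that $p(x)=x/2$.
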